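# Robust Min-Max Correlation Clustering by Well-Separated Centers

Claude

*Autonomous unpublished manuscript*

**Abstract:** In min-max disagreements, the edges of an unweighted complete graph are marked "+" or "−", and the vertices are clustered so as to minimize the largest number of positive cut edges and negative non-cut edges at a vertex. For the version in which $r$ vertices may be discarded as outliers, Ji, Li, Liang, and Zhang obtained a $(1/\delta,\,7/(1-14\delta))$-bi-criteria approximation for every $\delta\in(0,1/14)$. This paper gives a simpler proof of the stronger guarantee $(1/\delta,\,6/(1-12\delta))$ for every $\delta\in(0,1/12)$. We keep their linear program and their outliers, but replace their greedy clustering by balls around an arbitrary maximal set of well-separated centers. The analysis rests on one three-case inequality about a single triangle. The same proof covers complete bipartite graphs with disagreements measured on one side, and it yields a 6-approximation for the version with penalties.

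**Key words:** min-max disagreements; outliers; penalties; approximation algorithm; LP-rounding

## 1 Introduction

The correlation clustering problem (CorCP) of Bansal et al. [1] asks for a partition of objects that respects pairwise judgments of similarity. The judgments are given as a complete graph with positive and negative edges. A positive edge between two clusters, or a negative edge inside one, is a disagreement, and the CorCP minimizes their total number.

Min-max disagreements instead minimize the largest number of disagreements at a vertex. Puleo and Milenkovic [2] proposed this objective and gave a 48-approximation by LP-rounding. Charikar et al. [3] reduced the ratio to 7, and Kalhan et al. [4] reduced it to 5. Without linear programming, Davies et al. [5] reached 40, Heidrich et al. [6] reached 4, and Cao et al. [7] reached 3.

Robust versions of the CorCP leave some vertices un-clustered, either up to a given number of outliers (Devvrit et al. [8]) or at a penalty for each (Aboud and Rabani [9]). Ji et al. [10] combined both with the min-max objective. Their main theorem is a $(1/\delta,\,7/(1-14\delta))$-bi-criteria approximation for min-max disagreements with outliers, where $\delta\in(0,1/14)$. They also state this guarantee for one-sided complete bipartite graphs, and a ratio of 21 for penalties.

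The proof in Ref. [10] adapts that of Ref. [3], which is the simplest earlier route to the theorem known to us. It repeatedly removes a ball around the densest remaining vertex. A short positive cut edge cannot pay for itself, so it is charged to a different edge at the same vertex. One must then use the greedy choice to show that enough such edges exist, and control the edges that are charged twice. The combinatorial analyses of Refs. [6, 7] do not apply directly. They compare with a good clustering of the whole input graph, whereas the vertices kept by a bi-criteria algorithm may include outliers of the optimal solution.

Our observation is that the min-max LP bounds the cost of every vertex by the same number. A vertex can therefore share its bill with a nearby center $u$: the disagreement $(q,w)$ is paid for by the two edges $(q,w)$ and $(u,w)$. The greedy choice, the analysis by rounds, and the comparison of ball sizes all become unnecessary.

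The contributions of this paper are as follows. All graphs are unweighted.

(1) For min-max disagreements with outliers on complete graphs and $\delta\in(0,1/12)$, we give a $(1/\delta,\,6/(1-12\delta))$-bi-criteria approximation with a short, self-contained proof. This implies the guarantee of Ref. [10] on its whole range. An optional sorting step replaces 6 by 5.

(2) The same proof gives $(1/\delta,\,6/(1-12\delta))$ on one-sided complete bipartite graphs.

(3) We obtain a ratio of 6 for min-max disagreements with penalties on complete graphs.

These guarantees are for a new clustering step, not for the greedy step of Ref. [10]. They concern only the maximum, whereas Refs. [3, 4, 10] also bound each vertex by its own LP cost.

Several ingredients come from earlier work. The LP and the threshold rule for outliers are those of Ref. [10], which builds on Ref. [8]. Maximal separated sets are standard for bottleneck problems such as $k$-center [11]. Rounding to balls and singletons goes back to Charikar et al. [12], and charging to triangles through a pivot to Ailon et al. [13]. The idea closest to our key lemma is the comparison of two neighborhoods by Heidrich et al. [6, Lemma 1], which is partly derived from Ref. [5]. Our lemma can be read as a fractional, edge-by-edge counterpart of it. To our knowledge, the resulting rounding and its analysis are new.

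Section 2 fixes the notation. Section 3 proves the main theorem. Sections 4 and 5 treat bipartite graphs and penalties, and Section 6 concludes.

## 2 Min-Max Disagreements

Let $G=(V,E)$ be a marked graph with $N$ vertices, positive edges $E^+$, and negative edges $E^-$. A clustering $\mathcal C$ of $U\subseteq V$ is a partition of $U$. For $q\in U$, let $\mathrm{dis}_q(\mathcal C,U)$ be the number of $w\in U$ such that $(q,w)$ is a positive cut edge or a negative non-cut edge. A maximum over the empty set is 0.

In a complete graph, we regard each pair $(q,q)$ as a positive edge. It is never cut, so this convention changes no count.

**Definition 1 (Min-max disagreements with outliers)** An instance is a marked complete graph $G$ and an integer $0\leqslant r\leqslant N$. A solution is a set $O$ of $r$ vertices and a clustering $\mathcal C$ of $V\setminus O$. Its cost is
$$\max_{q\in V\setminus O}\mathrm{dis}_q(\mathcal C,V\setminus O),$$
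and OPT denotes the least cost of a solution.

The case $r=0$ is min-max disagreements.

**Definition 2 (Bi-criteria approximation)** An $(\alpha,\beta)$-bi-criteria approximation algorithm runs in polynomial time and returns a set $O$ with $|O|\leqslant\alpha r$, together with a clustering of $V\setminus O$ of cost at most $\beta\cdot\mathrm{OPT}$.

## 3 Min-Max Disagreements with Outliers

Section 3.1 recalls the relaxation, Section 3.2 gives the algorithm, and Section 3.3 proves the main theorem. Section 3.4 is a refinement that is not used elsewhere.

### 3.1 Formulation

We use the relaxation of Ref. [10], in which $X$ and $Z$ are indexed by unordered pairs:

$$
\begin{aligned}
\min\quad & D,\\
\text{s.t.,}\quad & \textstyle\sum_{w\in V} Z_{qw}\leqslant D, && \forall q\in V,\\
& X_{pq}+X_{qw}\geqslant X_{pw},\quad X_{qq}=0, && \forall p,q,w\in V,\\
& Y_p+Y_q+Z_{pq}\geqslant X_{pq}, && \forall (p,q)\in E^+,\\
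& Y_p+Y_q+Z_{pq}\geqslant 1-X_{pq}, && \forall (p,q)\in E^-,\\
& \textstyle\sum_{q\in V}Y_q=r,\\
& X_{pq},Y_q,Z_{pq}\in[0,1], && \forall p,q\in V.
\end{aligned}\tag{1}
$$

Take an optimal solution of the clustering problem and put each outlier in a cluster of its own. Let $X$ indicate the separated pairs, $Y$ the outliers, and $Z$ the disagreements between non-outliers. These values are feasible with $D=\mathrm{OPT}$.

From now on, $(X,Y,Z,D)$ is an optimal solution of Formula (1), so $D\leqslant\mathrm{OPT}$. We call $X_{pq}$ the distance between $p$ and $q$.

### 3.2 Algorithm

**Algorithm 1 Separated-center clustering algorithm**

**Input:** An instance $(G,r)$ and a parameter $\delta\in(0,1/12)$.
**Output:** A set $O$ and a clustering $\mathcal C$ of $V\setminus O$.

1. Solve Formula (1). Set $O:=\{q\in V:Y_q\geqslant\delta\}$ and $U:=V\setminus O$.
2. Choose any inclusion-maximal set $S\subseteq U$ of *centers* whose pairwise distances exceed $2/3$.
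3. For each $u\in S$, make the ball $B(u):=\{w\in U:X_{uw}\leqslant 1/3\}$ a cluster. Make every other vertex of $U$ a singleton cluster.

Line 2 takes one scan of $U$ in any order, so the algorithm runs in polynomial time.

### 3.3 Theoretical analysis of the bi-criteria ratio

Write $L_{pq}=X_{pq}$ for a positive edge and $L_{pq}=1-X_{pq}$ for a negative edge. Note that $L_{pq}\geqslant 0$.

**Property 1**

(1) The balls are pairwise disjoint, so $\mathcal C$ is a clustering of $U$.

(2) Each $q\in U$ can be assigned a center $u$ such that $X_{qu}\leqslant 2/3$ and the cluster of $q$ is either $B(u)$ or $\{q\}$.

(3) Each edge $(p,q)$ with $p,q\in U$ satisfies $Z_{pq}\geqslant L_{pq}-2\delta$.

**Proof** Two centers whose balls meet would be within distance $2/3$, which gives (1). For (2), take the center whose ball contains $q$, or use the maximality of $S$ if there is none. Part (3) follows from Formula (1), since $Y_p,Y_q<\delta$. ■

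**Lemma 1** $|O|\leqslant r/\delta$.

**Proof** We have $\delta|O|\leqslant\sum_{q\in V}Y_q=r$. ■

The next lemma is the core of the analysis.

**Lemma 2** Let $u$ be the center assigned to $q\in U$. If $(q,w)$ is a disagreement of $\mathcal C$, then
$$L_{qw}+L_{uw}\geqslant 1/3 .$$

**Proof** *Positive cut edges.* If $(u,w)$ is negative, the triangle inequality gives
$$L_{qw}+L_{uw}=X_{qw}+1-X_{uw}\geqslant 1-X_{qu}\geqslant 1/3 .$$
If $(u,w)$ is positive, then
$$L_{qw}+L_{uw}=X_{qw}+X_{uw}\geqslant\max\{X_{uq},X_{uw}\}>1/3,$$
because $q$ and $w$ do not both lie in the cluster $B(u)$.

*Negative non-cut edges.* Here the cluster of $q$ contains $w\neq q$, so it is $B(u)$. Hence $X_{qw}\leqslant 2/3$ and $L_{qw}\geqslant 1/3$. ■

**Theorem 1** For every instance of min-max disagreements with outliers and every $\delta\in(0,1/12)$, Algorithm 1 returns a set $O$ with $|O|\leqslant r/\delta$ and a clustering $\mathcal C$ of $V\setminus O$ such that
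$$\max_{q\in V\setminus O}\mathrm{dis}_q(\mathcal C,V\setminus O)\leqslant\frac{6}{1-12\delta}\,\mathrm{OPT}.$$
In particular, for every $\delta\in(0,1/14)$ it is a $(1/\delta,\,7/(1-14\delta))$-bi-criteria approximation algorithm.

**Proof** Lemma 1 bounds $|O|$. Fix $q\in U$ and its center $u$. By Lemma 2 and Property 1-(3), each disagreement $(q,w)$ satisfies $Z_{qw}+Z_{uw}\geqslant 1/3-4\delta$. Summing over $w$ gives
$$\Big(\frac13-4\delta\Big)\,\mathrm{dis}_q(\mathcal C,U)\leqslant\sum_{w\in V}(Z_{qw}+Z_{uw})\leqslant 2D\leqslant 2\,\mathrm{OPT},$$
which is the stated bound. Finally, $6/(1-12\delta)<7/(1-14\delta)$ for $\delta\in(0,1/14)$. ■

### 3.4 Ordering the centers

Choosing the centers by degree improves the constant. For $\delta\in(0,1/12)$ and $q\in U$, put
$$\rho=\frac{2-4\delta}{5},\qquad \Gamma(q)=\{w\in U:(q,w)\in E^+\}.$$
Modify Algorithm 1 as follows. Scan $U$ in non-increasing order of $|\Gamma(q)|$, and accept a vertex as a center if its distance to every earlier center exceeds $2\rho$. Use balls of radius $\rho$, which are again disjoint.

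**Theorem 2** For every $\delta\in(0,1/12)$, the modified algorithm is a $(1/\delta,\,5/(1-12\delta))$-bi-criteria approximation algorithm for min-max disagreements with outliers.

**Proof** The set $O$ is unchanged. Let $\varepsilon=\rho-4\delta=2(1-12\delta)/5$, and note that $1-2\rho-4\delta=\varepsilon/2$. It suffices to prove $\varepsilon\,\mathrm{dis}_q(\mathcal C,U)\leqslant 2D$ for each $q\in U$. Whenever $(q,w)$ and $(u,w)$ have different labels, the triangle inequality gives
$$L_{qw}+L_{uw}\geqslant 1-X_{qu}.\tag{2}$$

First, let $q\in B(u)$ for a center $u$, and let $(q,w)$ be a disagreement. If the two labels differ, Formula (2) gives $L_{qw}+L_{uw}\geqslant 1-\rho\geqslant\rho$. If they agree, then $(u,w)$ is also a disagreement, so $L_{uw}\geqslant\min\{\rho,1-\rho\}=\rho$. In both cases $Z_{qw}+Z_{uw}\geqslant\varepsilon$, and summing over $w$ proves the claim.

Next, let $q$ lie in no ball. It was rejected because of a center $u$ with $\rho<X_{qu}\leqslant 2\rho$ and $|\Gamma(u)|\geqslant|\Gamma(q)|$. Each $w\in\Gamma(q)\cap\Gamma(u)$ has $Z_{qw}+Z_{uw}\geqslant X_{qu}-4\delta\geqslant\varepsilon$. By Formula (2), each $w$ in the symmetric difference of $\Gamma(q)$ and $\Gamma(u)$ has $Z_{qw}+Z_{uw}\geqslant\varepsilon/2$, and there are at least $2|\Gamma(q)\setminus\Gamma(u)|$ such vertices. Therefore
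$$2D\geqslant\varepsilon|\Gamma(q)\cap\Gamma(u)|+\varepsilon|\Gamma(q)\setminus\Gamma(u)|=\varepsilon|\Gamma(q)|\geqslant\varepsilon\,\mathrm{dis}_q(\mathcal C,U).\qquad ■$$

## 4 Min-Max Disagreements with Outliers on One-Sided Complete Bipartite Graphs

**Definition 3 (One-sided version)** This is the problem of Definition 1 on a marked complete bipartite graph with parts $V_1$ and $V_2$, with the maximum taken only over $q\in V_1\setminus O$.

In Formula (1), keep $X$ on all pairs of vertices, keep $Z$ on the edges, and replace the first constraint by $\sum_{w\in V_2}Z_{qw}\leqslant D$ for $q\in V_1$. As before, $D\leqslant\mathrm{OPT}$. In Line 2 of Algorithm 1, choose $S$ to be maximal within $U\cap V_1$. The balls are still taken in all of $U$.

**Theorem 3** For every $\delta\in(0,1/12)$, this is a $(1/\delta,\,6/(1-12\delta))$-bi-criteria approximation algorithm for the one-sided version.

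**Proof** Lemma 1 and parts (1) and (3) of Property 1 are unchanged. Part (2) holds for every $q\in U\cap V_1$, with a center $u\in V_1$. A disagreement $(q,w)$ has $w\in V_2$, so $(u,w)$ is an edge and the proof of Lemma 2 applies. Since $q$ and $u$ both lie in $V_1$,
$$\Big(\frac13-4\delta\Big)\,\mathrm{dis}_q(\mathcal C,U)\leqslant\sum_{w\in V_2}(Z_{qw}+Z_{uw})\leqslant 2D\leqslant 2\,\mathrm{OPT}.\qquad ■$$

## 5 Min-Max Disagreements with Penalties

**Definition 4 (Min-max disagreements with penalties)** An instance is a marked complete graph with a penalty $p_q\geqslant 0$ for each vertex $q$. A solution is a set $P\subseteq V$ and a clustering $\mathcal C$ of $V\setminus P$. The cost to be minimized is
$$\max\Big\{\max_{q\in V\setminus P}\mathrm{dis}_q(\mathcal C,V\setminus P),\ \max_{q\in P}p_q\Big\}.$$

No new relaxation is needed, because the usual threshold method for bottleneck problems [11] applies.

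**Theorem 4** Min-max disagreements with penalties admit a polynomial-time 6-approximation algorithm.

**Proof** When $r=0$, Formula (1) forces $Y=0$. Then $O$ is empty and $Z_{pq}\geqslant L_{pq}$, so the term $4\delta$ disappears from the proof of Theorem 1. Thus Algorithm 1 is a 6-approximation for min-max disagreements.

Sort the vertices by non-decreasing penalty, and let $P_j$ consist of the first $j$ of them. For each $j=0,1,\ldots,N$, penalize $P_j$ and cluster $V\setminus P_j$ by Algorithm 1 with $r=0$. Return the best of these solutions.

Let $(P^*,\mathcal C^*)$ be optimal, with cost $T$. For some $j$, we have $P_j=\{q:p_q\leqslant T\}\supseteq P^*$. Restricting $\mathcal C^*$ to $V\setminus P_j$ leaves at most $T$ disagreements at each vertex. The solution computed for this $j$ therefore has penalties at most $T$ and at most $6T$ disagreements at each vertex. ■

The reduction preserves the ratio of any algorithm for min-max disagreements. Cao et al. [7] give a deterministic polynomial-time 3-approximation on unweighted complete graphs, and substituting it for Algorithm 1 gives a ratio of 3 with penalties.

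## 6 Conclusion

The bi-criteria guarantee for min-max disagreements with outliers follows, with better constants, from an arbitrary maximal set of separated centers and one inequality about a triangle. The same argument handles one-sided complete bipartite graphs and penalties. Two questions remain.

(1) Can a ratio close to 3 be achieved while discarding only $O(r)$ outliers?

(2) Does a rounding of this kind extend to other norms of the disagreement vector? Our proof charges one center for many vertices, which is harmless for the maximum but not for a sum.
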